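\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fr}{\operatorname{frac}}
\newcommand{\II}{\mathrm{I\!I}}

\title{How Far Can Adversarial Training Align Gradients\\ with the Data Manifold?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Would perfect adversarial training put the gradient of a classifier into the tangent space of the data manifold? We show that it can do the opposite. We study minimizers of the population cross-entropy, with deterministic labels and a mixture of clean and $l_2$-adversarial examples. On every curved manifold, and for all sufficiently small attack radii, we construct a three-class problem with a smooth density on which every differentiable minimizer has a predicted-class gradient that is nonzero and orthogonal to the manifold on $99\%$ of the data. We then prove a lower bound for all problems whose inputs have a common norm $\rho$: at attack radius $\eps$, a nonzero true-class gradient has a fraction of at most $\sqrt{1-\eps^2/4\rho^2}$ in the tangent space. With two classes and reach $\tau>\eps/2$, the fraction of a nonzero gradient is at least $\sqrt{1-\eps^2/4\tau^2}$, and this is attained. The results extend to near-minimizers with Lipschitz gradients. Without clean examples, and for inputs of common norm, nonzero gradients can be made either tangent or orthogonal on almost all of the data at no cost in adversarial loss.
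\end{abstract}

\section{Introduction}

Gradient-based explanations of image classifiers often look like noise. Bordt et al.\ \cite{bordt} proposed that an explanation agrees with human perception to the extent that it lies in the tangent space of the image manifold, and measured this by the fraction of the explanation in tangent space. Their largest improvement on MNIST32 came from $l_2$-adversarial training, which raised the mean fraction of the gradient from $0.31$ to $0.68$. They also proved that generalization does not suffice, by building a curve on which a maximum-margin network has an orthogonal gradient with probability above $0.49$.

This leaves open how much of the remaining gap adversarial training can close. In this work, we remove all limitations of data, architecture and optimization, and ask what the training objective itself demands. Our main finding is the following.
\begin{center}
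\fbox{\begin{minipage}{0.92\textwidth}
{\bf Main result:} On every curved manifold, at all sufficiently small radii, there is a three-class problem on which training with clean and $l_2$-adversarial examples \emph{forces} the gradient of the predicted class to be orthogonal to the manifold on $99\%$ of the data.
\end{minipage}}
\end{center}

{\bf To see why curvature matters}, consider an optimal classifier and a data point $x$ with a deterministic label. The clean loss lowers the probability of a wrong class at $x$ until the attack ball of an example $x'$ of that class stops it. The gradient of this probability then points along the chord from $x$ to $x'$. Chords are nearly tangent, but they bend out of the tangent space. The gradient of the true class is minus the sum of the other gradients. When two wrong classes lie on opposite sides of $x$, the tangential parts of their chords can cancel while the normal parts add up.

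{\bf To turn this into theorems}, we first construct a distribution on which the cancellation is exact for every minimizer (Sec.~\ref{sec:three}). We then show that, for inputs of common norm, perfect alignment of a nonzero true-class gradient is never optimal (Sec.~\ref{sec:ceiling}). With two classes nothing can cancel, and we determine the worst case exactly (Sec.~\ref{sec:two}). These results need a positive weight on the clean loss. The experiments in \cite{bordt} use weight zero, a case we treat separately for inputs of common norm (Sec.~\ref{sec:pure}).

\section{Related Work}

{\bf Robustness and aligned gradients.} Robust models have gradients with visible structure \cite{tsipras,kaur}. Kim et al.\ \cite{kim} conjectured a mechanism by which adversarial training confines gradients to the image manifold. Srinivas et al.\ \cite{srinivas23} proved that alignment is equivalent to relative robustness against small off-manifold noise. That robust training produces this property is a hypothesis in their paper, supported by experiments, a heuristic argument and linear models. Other analyses treat Gaussian data \cite{ilyas} or a specific synthetic distribution \cite{shah}. For population minimizers, our results identify a form of the hypothesis that holds on general manifolds and a form that fails.

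{\bf The direction of a robust gradient.} The idea that robust gradients point toward another class is not ours. Lanfredi et al.\ \cite{lanfredi} relate this direction to robustness for locally linear models and paired data. They also note that the robust gradient is orthogonal to the data when the classes are two concentric spheres. There, the distance between the classes is twice the reach. Our example works on a single connected manifold at radii arbitrarily small relative to its reach. Serrurier et al.\ \cite{serrurier} prove that 1-Lipschitz networks that minimize an optimal transport loss have gradients along the transport plan. Lemma~\ref{lem:chord} is a counterpart for cross-entropy training.

{\bf Optimal robust classifiers.} Bhagoji et al.\ \cite{bhagoji} compute the optimal robust cross-entropy from pairwise constraints between overlapping attack balls. Frank and Niles-Weed \cite{frank} prove duality and complementary slackness for binary surrogate losses, and \cite{gjk,gg} develop multiclass duality. We borrow the pairwise constraints, and our floor functions are a variant of the $c$-transform used in this literature. We are not aware of earlier bounds on the tangent fraction of these classifiers in terms of curvature, or of the separation between two and three classes.

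\section{Overview of our approach: Alignment at the optimum}

\subsection{Background}

\paragraph{Manifolds and data.} Let $\M\subset\R^d$ be a smooth submanifold without boundary, closed as a subset, of dimension $1\le k<d$. Write $P_x$ and $P_x^\perp$ for the projections onto the tangent and normal spaces at $x$, and $|\cdot|$ for the Euclidean norm. The alignment measure of \cite{bordt} is
\[
\fr_x(E)=|P_xE|\,/\,|E|,\qquad E\neq0 .
\]
We call $\M$ \emph{curved} if its second fundamental form $\II$ does not vanish identically. Every compact manifold is curved, and a connected $\M$ is curved unless it is an affine subspace. If $\M$ has reach $\tau\in(0,\infty]$, then by \cite[Theorem 4.18]{federer}
\begin{equation}\label{eq:federer}
|P_x^\perp(x'-x)|\le |x'-x|^2/(2\tau)\qquad\text{for all }x,x'\in\M .
\end{equation}
The data $(x,y)$ follow a compactly supported distribution on $\M\times\{1,\dots,C\}$. Throughout, \emph{labels are deterministic}: $y$ is a function of $x$. The support of class $j$ is $S_j$.

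\paragraph{Adversarial training.} A classifier is a continuous map $p$ from $\R^d$ to the probability simplex. The attack radius $r$ is drawn independently of the data from a law $\nu$ with finite support $\Rad\subset(0,\infty)$. The smallest radius is $\eps_0$ and the largest is $\eps$. With $B(x,r)$ the closed ball and $\lambda\in[0,1)$, the objective is
\begin{equation}\label{eq:obj}
\Loss(p)=\lambda\,\E\big[-\log p_y(x)\big]+(1-\lambda)\,\E\Big[\max_{z\in B(x,r)}-\log p_y(z)\Big].
\end{equation}
Mixing in clean examples goes back to \cite{goodfellow}. The case $\lambda=0$ is the objective of \cite{madry}, which \cite{bordt} use on MNIST32 with $\Rad=\{1,4,8\}$.

The \emph{excess risk} is $\Delta(p)=\Loss(p)-\inf_q\Loss(q)$, where the infimum is over all classifiers. A minimizer need not exist, so we also treat near-minimizers. Here some regularity is needed, because a uniformly tiny change to $p$ can change its gradient completely. We call $p$ \emph{$H$-smooth} if each $\nabla p_j$ is $H$-Lipschitz, and put
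\[
K=8H+4\sqrt H/\eps_0 .
\]

\subsection{Which gradient do we measure?}

Adding the same function to all logits does not change $p$, so no objective of the form (\ref{eq:obj}) determines the gradient of a single logit \cite{srinivas21}. We therefore measure $\nabla p_j$, which has the direction of the gradient of the normalized logit $\log p_j$. At a correctly classified point, $\nabla p_y$ is the gradient of the predicted class.

\subsection{Where does the gradient of an optimal classifier point?}

\begin{lemma}[{\bf Wrong-class gradients follow chords}]\label{lem:chord}
Let $\lambda>0$ and let $p$ be a minimizer. The following holds almost surely. If $j\ne y$ and $p_j$ is differentiable at $x$ with gradient $g_j\neq0$, then $x+r\,g_j/|g_j|\in S_j$ for some $r\in\Rad$.
\end{lemma}

The proof is in appendix~\ref{app:floors}, together with a version for near-minimizers.

\section{Results}

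\subsection{With three classes, the gradient can be forced out of the tangent space}\label{sec:three}

\begin{theorem}[{\bf Optimal robustness can require orthogonal gradients}]\label{thm:three}
Let $\M$ be curved. Fix $\lambda\in(0,1)$ and the law of $r/\eps$. For every sufficiently small $\eps$ and every $\gamma\in(0,1/2)$, there exist a three-class distribution with a smooth density on $\M$, a compact set $Q\subset\M$ whose interior in $\M$ has probability $1-\gamma$, and a nowhere vanishing normal vector field $n$ on $Q$, such that:
\begin{enumerate}
\item[(a)] There is an infinitely differentiable minimizer, and it is $H_0$-smooth for some $H_0$.
\item[(b)] Every minimizer $p$ classifies $Q$ correctly. At each interior point $x$ of $Q$ where $p$ is differentiable,
\[
\nabla p_y(x)=n(x),\qquad\text{and hence}\qquad \fr_x(\nabla p_y(x))=0 .
\]
\item[(c)] For all $H\ge H_0$ and $\zeta>0$ there is $\Delta_0>0$ with the following property. Every $H$-smooth classifier with $\Delta(p)\le\Delta_0$ classifies $Q$ correctly and satisfies $\nabla p_y\ne0$ and $\fr_x(\nabla p_y(x))\le\zeta$ on all of $Q$.
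\end{enumerate}
\end{theorem}

The proof is in appendix~\ref{app:three}. Compared with Theorem~1 of \cite{bordt}, the manifold is arbitrary, the classifier is adversarially trained, the conclusion holds for all minimizers, and the probability of an orthogonal gradient rises from $0.49$ to $1-\gamma$. In exchange, we need a third class and guarantee a test error of at most $\gamma$ instead of zero.

The distribution lives on four small patches. The main patch $Q$ has a rare class at distance $\eps$ on either side. The relative frequency of these two classes varies across $Q$ while their total stays constant, which makes the cancellation exact. The fourth patch prevents the adversarial loss on $Q$ from disturbing this balance. The surviving gradient is smaller than the two wrong-class gradients by a factor of order $\eps|\II|$. Neither the alignment measure nor a normalized saliency map reveals this difference in scale.

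\subsection{On normalized data, perfect alignment is not optimal}\label{sec:ceiling}

Theorem~\ref{thm:three} concerns a specially chosen distribution. Our second result holds for every distribution and any number of classes, provided that the inputs have been scaled to a common norm.

\begin{theorem}[{\bf A lower bound on misalignment}]\label{thm:ceiling}
Let $\lambda>0$, and suppose that $|x|=\rho$ on $\M$ and $\eps<2\rho$.
\begin{enumerate}
\item[(a)] If $p$ is a minimizer, then almost surely, whenever $p$ is differentiable at $x$ and $\nabla p_y(x)\neq0$,
\[
\fr_x(\nabla p_y(x))\le\sqrt{1-\frac{\eps_0^2}{4\rho^2}} .
\]
\item[(b)] If $\eps\le\rho$, then every $H$-smooth classifier satisfies
\[
\Delta(p)\ \ge\ \frac{\lambda}{4(C-1)K}\ \E\Big[\Big(\frac{\eps_0}{2\rho}\,|\nabla p_y(x)|-|P_x^\perp\nabla p_y(x)|\Big)_+^2\Big].
\]
\end{enumerate}
\end{theorem}

In particular, under the assumptions of (b), a classifier with perfectly aligned gradients pays an excess risk of at least $\lambda\eps_0^2\,\E|\nabla p_y|^2/(16(C-1)K\rho^2)$. Neither bound depends on $k$ or $d$. The proof is in appendix~\ref{app:bounds}.

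\subsection{With two classes, the worst case is known exactly}\label{sec:two}

The number three in Theorem~\ref{thm:three} cannot be lowered, and the constant in Theorem~\ref{thm:ceiling}(a) cannot be improved.

\begin{theorem}[{\bf The sharp guarantee}]\label{thm:two}
Let $\lambda>0$, and let $\M$ have reach $\tau>\eps/2$.
\begin{enumerate}
\item[(a)] If $p$ is a minimizer, then almost surely, whenever $j\neq y$ and $\nabla p_j(x)$ exists and is nonzero,
\[
\fr_x(\nabla p_j(x))\ge\sqrt{1-\frac{\eps^2}{4\tau^2}} .
\]
If $C=2$, the same holds for $j=y$.
\item[(b)] Every $H$-smooth classifier satisfies
\[
\E\sum_{j\ne y}\Big(|P_x^\perp\nabla p_j(x)|-\frac{\eps}{2\tau}\,|\nabla p_j(x)|\Big)_+^2\le \frac{K\Delta(p)}{\lambda}.
\]
\item[(c)] Let $\M$ be a round $k$-sphere of radius $\tau$, let $\Rad=\{\eps\}$ and let $\lambda>1/2$. There is a two-class distribution with a smooth density and a smooth minimizer, for which every minimizer has zero test error. Moreover, at almost every data point where a minimizer is differentiable, its gradient is nonzero and attains equality in (a).
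\end{enumerate}
\end{theorem}

The proof is in appendix~\ref{app:bounds}. Parts (a) and (b) say nothing about the direction of a vanishing gradient, and minimizers can be locally constant on much of the data. Part (c) shows that they need not be.

\section{Consequences for gradient-based explanations}

\subsection{Only flat manifolds protect the gradient of the predicted class}

If $\M$ is an affine subspace, then $\tau=\infty$. For $\lambda>0$, Theorem~\ref{thm:two}(a) makes every wrong-class gradient of a differentiable minimizer tangent almost surely. Their negative sum $\nabla p_y$ is then tangent too. Together with Theorem~\ref{thm:three}, this gives a dichotomy for connected manifolds, three classes and small radii. The worst-case fraction of the predicted-class gradient is $1$ if the manifold is flat and $0$ otherwise.

The wrong-class gradients have no such discontinuity. They answer the question of what would make the input more like class $j$, and Theorem~\ref{thm:two} guarantees their alignment for any number of classes. If alignment is the goal, this is a reason to display them separately.

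\subsection{Removing the clean loss leaves the gradient undetermined}\label{sec:pure}

Can the obstruction be avoided by setting $\lambda=0$, as in \cite{bordt}? On normalized data, the upper bound of Theorem~\ref{thm:ceiling} then disappears, but so does the guarantee of Theorem~\ref{thm:two}.

\begin{theorem}[{\bf Adversarial loss alone does not determine alignment}]\label{thm:pure}
Let $\lambda=0$ and suppose that $|x|=\rho$ on $\M$. Let $p$ be any $C^1$ classifier, let $Z\subset\M$ be the set where its Jacobian is nonzero, and let $\gamma>0$. There are $C^1$ classifiers $q^\parallel$ and $q^\perp$, uniformly within $\gamma$ of $p$ in each coordinate, such that:
\begin{enumerate}
\item[(a)] At every data point and every radius in $\Rad$, their adversarial loss is at most that of $p$.
\item[(b)] On $Z$, apart from a set of probability at most $\gamma$, all gradients $\nabla q_j^\parallel$ are nonzero and tangent, and all gradients $\nabla q_j^\perp$ are nonzero and orthogonal to $\M$.
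\end{enumerate}
\end{theorem}

The proof is in appendix~\ref{app:pure}. The modified classifiers may be much less smooth than $p$. On such data, a guarantee of alignment under pure adversarial training must therefore use a property of the model or the optimizer in addition to the value of the objective.

\section{Conclusion}

We have asked how much alignment with the data manifold can be obtained from the objective of $l_2$-adversarial training. With clean examples in the mixture, the worst-case fraction of a nonzero gradient is $\sqrt{1-\eps^2/4\tau^2}$ for two classes, and it is zero for the predicted class among three. These are statements about the population objective with deterministic labels and exact attacks. We do not claim that natural images exhibit the cancellation of Theorem~\ref{thm:three}. Whether they do can be tested by comparing the alignment of true-class and wrong-class gradients in trained networks.

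\appendix

\section{Proof of Lemma \ref{lem:chord}}\label{app:floors}

Write $\hat g=g/|g|$. We use one elementary fact repeatedly.
\begin{quote}
$(*)$ Suppose that $x$ minimizes $f$ over $B(x',r)$, where $r>0$, and that $g=\nabla f(x)$ exists and is nonzero. Then $x'=x+r\hat g$.
\end{quote}
Indeed, the derivative of $f$ at $x$ toward the point $x'-r\hat g$ of the ball is nonnegative. Thus $\langle \hat g,x'-x\rangle\ge r\ge|x'-x|$, which gives the claim.

For a classifier $p$, let $m_j(x,r)=\min_{B(x,r)}p_j$, a continuous function of $x$. Define the \emph{floor}
\[
F_j(z)=\max\{m_j(x',r): x'\in S_j,\ r\in\Rad,\ |z-x'|\le r\},\qquad\max\emptyset=0 .
\]
Then $0\le F_j\le p_j$, and $F_j$ is upper semicontinuous because $S_j$ is compact. If a classifier $q$ satisfies $q_j\ge F_j$ for all $j$, then its adversarial loss is at most that of $p$ at every data point and every radius in $\Rad$.

\begin{lemma}\label{lem:slack}
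Let $\lambda>0$ and $s(x)=\sum_{j\ne y}(p_j(x)-F_j(x))$. Then $\E\,s(x)\le\Delta(p)/\lambda$.
\end{lemma}

\begin{proof}
We may assume $\Loss(p)<\infty$. The functions
\[
F^i_j(z)=\min\Big\{p_j(z),\ \sup_{z'}\big(F_j(z')-i|z-z'|\big)\Big\},\qquad i=1,2,\dots,
\]
are continuous and lie between $F_j$ and $p_j$. By upper semicontinuity they converge pointwise to $F_j$. By the theorems of Lusin and Tietze, followed by projection onto the simplex, there are classifiers $w^i$ that converge almost surely to the one-hot vector of the label. Put $q^i=F^i+(1-\sum_jF_j^i)\,w^i$. This is a classifier, $q^i\ge F$, and $q^i_y(x)\to p_y(x)+s(x)$ almost surely.

Fix $\omega\in(0,1)$. The classifier $(1-\omega)q^i+\omega p$ also lies above $F$, and its clean loss is dominated by $-\log(\omega p_y)$. Dominated convergence and convexity of $-\log$ give
\[
\inf_q\Loss(q)\le\Loss(p)-\lambda(1-\omega)\,\E\log\frac{p_y+s}{p_y}.
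\]
Since $p_y+s\le1$, the logarithm is at least $s/(p_y+s)\ge s$. Now let $\omega\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chord}]
By Lemma~\ref{lem:slack}, almost surely $p_j(x)=F_j(x)$ for all $j\ne y$. If $g_j\ne0$, then $p_j(x)>0$, since a zero of $p_j$ is a minimum. Hence $x$ minimizes $p_j$ over a ball $B(x',r)$ with $x'\in S_j$ and $r\in\Rad$. Apply $(*)$.
\end{proof}

For near-minimizers, let $g_j=\nabla p_j(x)$. If $g_j\neq0$, define
\[
\delta_j=\min\big\{|\hat g_j-(x'-x)/r| : x'\in S_j,\ r\in\Rad,\ |x'-x|\le r\big\},
\]
with $\delta_j=2$ if the set is empty. If $g_j=0$, put $\delta_j=0$.

\begin{lemma}\label{lem:local}
If $p$ is $H$-smooth with $H>0$, then $|g_j|^2\delta_j^2\le K\,(p_j(x)-F_j(x))$.
\end{lemma}

\begin{proof}
Write $g=g_j\ne0$. Taylor's inequality at $x\mp g/H$, together with $0\le p_j\le1$, gives $|g|^2\le2Hp_j(x)$ and $|g|^2\le 2H(1-p_j(x))$. In particular $|g|\le\sqrt H$. If the set defining $\delta_j$ is empty, then $F_j(x)=0$, and the claim follows from $K\ge8H$.

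Otherwise, let $B(x',r)\ni x$ attain $F_j(x)$, and put $w=x'-r\hat g-x$. Then $|w|\ge r\delta_j$. Expanding the square and using $|x'-x|\le r$ gives $|w|^2\le-2r\langle\hat g,w\rangle$. Let $t=|g|/(|g|+2rH)$. The point $x+tw$ lies in the ball, and $Ht\le|g|/(2r)$. Hence
\[
p_j(x)-F_j(x)\ge \frac{t|g||w|^2}{2r}-\frac{Ht^2|w|^2}{2}\ge\frac{t|g||w|^2}{4r}\ge\frac{|g|^2\delta_j^2}{4|g|/r+8H}\ge\frac{|g|^2\delta_j^2}{K}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:three}}\label{app:three}

The classes are called $0$, $+$ and $-$. Let $\mu=\lambda\delta_0+(1-\lambda)\nu$, where $\delta_0$ is the point mass at zero, and let $\Rad_0=\Rad\cup\{0\}$. The objective is then the adversarial loss at a radius drawn from $\mu$. Since $\Rad_0/\eps$ is a fixed finite set, we can fix $\beta\in(0,1)$, independently of $\eps$, such that for all $r,r'\in\Rad_0$
\begin{equation}\label{eq:gap}
r+r'=\eps\qquad\text{or}\qquad|r+r'-\eps|\ge2\beta\eps .
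\end{equation}

\paragraph{Step 1: Two families of chords.}
By polarization, there are $x_0\in\M$ and a unit tangent vector $v$ at $x_0$ with $\II_{x_0}(v,v)\ne0$. Put $t(u)=\langle v,u-x_0\rangle$. Its gradient along $\M$ is $V(u)=P_uv$, which is nonzero near $x_0$.

For $u\in\M$ near $x_0$ and a small tangent vector $w$ at $u$, let $\Phi(u,w)$ be the nearby point of $\M$ with $P_u(\Phi-u)=w$. This map is smooth, and $\Phi(u,w)=u+w+\frac12\II_u(w,w)+O(|w|^3)$. Therefore $G(u,s)=(\Phi(u,sV(u))-u)/s$ extends smoothly to $s=0$, with
\[
P_uG(u,s)=V(u),\qquad G(u,s)=V(u)+\tfrac s2\II_u(V(u),V(u))+O(s^2).
\]
By the implicit function theorem, the equation $s\,|G(u,s)|=\ell$ has a smooth solution $s(u,\ell)$ near $(x_0,0)$. It has the sign of $\ell$, and $s(x_0,\ell)=\ell+O(\ell^2)$. Define $T_\ell u=\Phi(u,s(u,\ell)V(u))$. Then
\[
|T_\ell u-u|=|\ell|,\qquad T_\ell x_0=x_0+\ell v+O(\ell^2).
\]
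As $T_0$ is the identity, $T_\ell$ is a diffeomorphism near $x_0$ for small $\ell$. Abbreviate
\[
T_\pm=T_{\pm\eps},\qquad T_*=T_{(1+\beta)\eps},\qquad s_\pm(u)=|s(u,\pm\eps)|,\qquad g_\pm(u)=\pm G(u,s(u,\pm\eps)).
\]
These satisfy
\begin{equation}\label{eq:chords}
T_\pm u-u=s_\pm(u)\,g_\pm(u),\qquad P_ug_\pm(u)=\pm V(u).
\end{equation}
Thus $g_++g_-$ is a normal field. At $x_0$ it equals $\eps\,\II_{x_0}(v,v)+O(\eps^2)$, which is nonzero for small $\eps$.

\paragraph{Step 2: Two functions that are minimized at the ends of the chords.}
Let $\Pi$ be the nearest-point projection onto $\M$. On a small open ball $N$ around $x_0$, chosen independently of $\eps$, define
\[
h_\pm(z)=\pm t(\Pi z)+\langle g_\pm(\Pi z),\,z-\Pi z\rangle .
\]
For $u\in\M\cap N$, the derivative of $\Pi$ at $u$ is $P_u$. Hence $h_\pm(u)=\pm t(u)$ and $\nabla h_\pm(u)=g_\pm(u)$. Everything depends smoothly on $\eps$ near zero, so the Hessians of $h_\pm$ are bounded on $N$ uniformly in $\eps$. Since $s_\pm=O(\eps)$, the function
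\[
z\mapsto h_\pm(z)+\frac{|z-T_\pm u|^2}{2s_\pm(u)}
\]
is convex on $N$ for small $\eps$. By (\ref{eq:chords}), its gradient vanishes at $u$, so it is minimized there. As $|u-T_\pm u|=\eps$, we obtain
\begin{equation}\label{eq:h}
h_\pm(z)\ge\pm t(u)\qquad\text{for all }u\in\M\cap N,\ z\in N\cap B(T_\pm u,\eps).
\end{equation}

\paragraph{Step 3: The distribution.}
Fix $\eps$ small enough for Steps 1 and 2, and such that $|T_+x_0-T_-x_0|>(2-\beta)\eps$ and $|T_*x_0-T_-x_0|>2\eps$. Let $Q\subset N$ be a closed geodesic ball around $x_0$. We take it so small that $T_\pm$ and $T_*$ are diffeomorphisms near $Q$, that $g_++g_-\ne0$ and $|t|<1/2$ on $Q$, that the four patches $Q,T_\pm Q,T_*Q$ are disjoint, and that
\begin{equation}\label{eq:dist}
\begin{aligned}
\operatorname{dist}(Q,T_\pm Q)&>(1-\beta)\eps, &\qquad \operatorname{dist}(Q,T_*Q)&>\eps,\\
\operatorname{dist}(T_+Q,T_-Q)&>(2-\beta)\eps, & \operatorname{dist}(T_*Q,T_-Q)&>2\eps .
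\end{aligned}
\end{equation}
Let $\sigma$ be a probability measure on $\M$ with a smooth density that is positive exactly on the interior of $Q$. Put $w_\pm=\frac12\pm t$. To sample a data point, draw $u\sim\sigma$ and return
\[
(u,0)\ \text{ with probability }\pi_0,\qquad (T_\pm u,\pm)\ \text{ with probability }\pi_1w_\pm(u),\qquad (T_*u,+)\ \text{ with probability }\pi_2 .
\]
Here $\pi_0=1-\gamma$ and $\pi_1+\pi_2=\gamma$. We choose $\pi_1\in(0,\gamma/2]$ so small that
\[
c:=\frac{\mu(\eps)\pi_1}{\lambda\pi_0+\mu(\eps)\pi_1}\le\frac\kappa2,\qquad\text{where}\quad\kappa:=2^{-2/(\gamma\mu(\eps))}\le\frac14 .
\]
The labels are deterministic and the density is smooth.

\paragraph{Step 4: A lower bound on the objective.}
Split $\Loss=\Loss_1+\Loss_2$. The part $\Loss_1$ consists of the clean loss on $Q$ and the losses at radius $\eps$ on $T_\pm Q$. The part $\Loss_2$ contains all other terms.

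Let $q$ be any classifier. Since $u\in B(T_\pm u,\eps)$,
\begin{equation}\label{eq:L1}
\Loss_1(q)\ge-\int\Big(\lambda\pi_0\log q_0(u)+\mu(\eps)\pi_1\sum_\pm w_\pm(u)\log q_\pm(u)\Big)\,d\sigma(u).
\end{equation}
By Gibbs' inequality, the right side has a finite minimum $\Loss_1^\star$, attained exactly when $q_0=1-c$ and $q_\pm=cw_\pm$ hold $\sigma$-almost everywhere. Using continuity, we conclude that $\Loss_1(q)=\Loss_1^\star$ if and only if
\begin{equation}\label{eq:eq}
q_0(u)=1-c,\qquad q_\pm(u)=cw_\pm(u)=\min_{B(T_\pm u,\eps)}q_\pm\qquad\text{for all }u\in Q .
\end{equation}

To bound $\Loss_2$, define for $a\in[0,1]^{\Rad}$ and $r\in\Rad_0$
\[
b_a(r)=1-\max_{r'\in\Rad:\ r+r'\ge\eps}a(r'),\qquad b^*_a(r)=1-\max_{r'\in\Rad:\ r+r'>\eps}a(r'),
\]
with $\max\emptyset=0$, and
\[
\Psi(a)=-\pi_0\sum_{r\in\Rad}\mu(r)\log a(r)-\pi_1\sum_{r\in\Rad_0\setminus\{\eps\}}\mu(r)\log b_a(r)-\pi_2\sum_{r\in\Rad_0}\mu(r)\log b^*_a(r).
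\]
Fix $u\in Q$ and let $a(r')=\min_{B(u,r')}q_0$. If $r+r'\ge\eps$, then $B(u,r')$ meets $B(T_\pm u,r)$. If $r+r'>\eps$, then by (\ref{eq:gap}) it also meets $B(T_*u,r)$. The coordinates of $q$ sum to one at a common point, so
\[
\min_{B(T_\pm u,r)}q_\pm\le b_a(r),\qquad\min_{B(T_*u,r)}q_+\le b^*_a(r).
\]
Because $w_++w_-=1$, the contribution of $u$ to $\Loss_2(q)$ is at least $\Psi(a)$. The function $\Psi$ is lower semicontinuous on a cube and does not depend on $u$. From now on let $a$ denote a minimizer of $\Psi$. We have shown that $\Loss_2(q)\ge\Psi(a)$ for all $q$.

Comparison with the constant vector $1/2$ gives $\Psi(a)\le\log2$. All terms of $\Psi$ are nonnegative, and one of them is $-\pi_2\mu(\eps)\log(1-\max a)$. As $\pi_2\ge\gamma/2$, it follows that
\begin{equation}\label{eq:room}
\max a\le1-\kappa\le1-2c .
\end{equation}

\paragraph{Step 5: A smooth classifier that attains both bounds.}
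For a set $A$, let $A^r$ be its closed $r$-neighborhood. Consider the following finite list of requirements:
\begin{enumerate}
\item[(i)] $p_0\ge a(r)$ on $Q^r$, for $r\in\Rad$;
\item[(ii)] $p_\pm\ge b_a(r)$ on $(T_\pm Q)^r$, for $r\in\Rad_0\setminus\{\eps\}$;
\item[(iii)] $p_+\ge b_a^*(r)$ on $(T_*Q)^r$, for $r\in\Rad_0$;
\item[(iv)] $p_\pm\ge c$ on $(T_\pm Q)^\eps$.
\end{enumerate}
Requirements (i)--(iii) imply $\Loss_2(p)\le\Psi(a)$. We claim that at each point $z$, some probability vector satisfies all requirements that apply at $z$. We must check that the largest lower bounds for the three classes sum to at most one.

If $z$ lies in no set of (ii) or (iii), the sum is at most $\max a+2c\le1$. Otherwise, $z$ lies in such a set for one of the classes $\pm$. By (\ref{eq:gap}), every radius below $\eps$ is at most $(1-2\beta)\eps$. The second line of (\ref{eq:dist}) then shows that $z$ lies in no set of the opposite sign. It remains to compare class $0$ with one other class. If $Q^{r'}$ meets $(T_\pm Q)^r$, then $r+r'\ge\eps$ by (\ref{eq:gap}) and (\ref{eq:dist}), so $a(r')+b_a(r)\le1$. If it meets $(T_*Q)^r$, then $r+r'>\eps$, so $a(r')+b^*_a(r)\le1$. Finally, $a(r')+c\le1$. This proves the claim.

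There are finitely many sets and they are compact. The vector chosen at $z$ therefore satisfies (i)--(iv) on a whole neighborhood of $z$. For $z\notin Q$, we take this neighborhood disjoint from $Q$.

The sets in (ii) and (iii) are disjoint from $Q$. Choose an open set $W$ with $Q\subset W\subset N$ that avoids them and on which $|h_\pm|<1/2$. On $W$ we use the probability vector
\[
p_\pm=c\,(\tfrac12+h_\pm),\qquad p_0=1-p_+-p_- .
\]
It satisfies (i) by (\ref{eq:room}), and (ii) and (iii) hold vacuously. By (\ref{eq:h}) it also satisfies
\begin{enumerate}
\item[(iv$'$)] $p_\pm\ge cw_\pm(u)$ on $B(T_\pm u,\eps)$, for all $u\in Q$.
\end{enumerate}
The constant vectors satisfy (iv$'$) as well, since (iv) implies it.

Glue these local classifiers with a finite smooth partition of unity, using a single constant outside the union of all the sets above. Requirements (i)--(iii) and (iv$'$) are preserved under convex combinations. The result $p$ is smooth, is constant outside a compact set, and coincides near $Q$ with the formula on $W$. Thus it satisfies (\ref{eq:eq}) and $\Loss_2(p)=\Psi(a)$. This proves (a).

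\paragraph{Step 6: All minimizers.}
By Steps 4 and 5, every minimizer $q$ satisfies (\ref{eq:eq}). Since $1-c>1/2$, it classifies $Q$ correctly. Let $u$ be an interior point of $Q$ where $q$ is differentiable. Differentiating $q_\pm=cw_\pm$ along $\M$ gives $P_u\nabla q_\pm(u)=\pm cV(u)\ne0$. By (\ref{eq:eq}) and $(*)$, the vector $\nabla q_\pm(u)$ is a positive multiple of $T_\pm u-u$. Comparing tangential parts with (\ref{eq:chords}) yields $\nabla q_\pm(u)=c\,g_\pm(u)$. Therefore
\[
\nabla q_0(u)=-c\,\big(g_+(u)+g_-(u)\big)=:n(u),
\]
which is normal and nonzero. This proves (b).

For (c), consider any sequence of $H$-smooth classifiers with $\Delta\to0$. Their gradients are bounded by $\sqrt H$, as in the proof of Lemma~\ref{lem:local}. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly, together with its gradients, to a $C^1$ classifier $q$. By Fatou's lemma, $q$ is a minimizer. Hence $q_0=1-c$ and, by continuity, $\nabla q_0=n$ on all of $Q$. Since $|n|$ is bounded away from zero on $Q$, the conclusion of (c) holds eventually along the subsequence. If no $\Delta_0$ existed, a sequence of counterexamples would contradict this.\qed

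\section{Proofs of Theorems \ref{thm:ceiling} and \ref{thm:two}}\label{app:bounds}

Write $g_j=\nabla p_j(x)$, so that $g_y=-\sum_{j\ne y}g_j$.

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
The vector $x/\rho$ is a unit normal to $\M$, and $-\langle x'-x,x\rangle=|x'-x|^2/2$ for all $x'\in\M$.

(a) Lemma~\ref{lem:chord} gives $-\langle g_j,x\rangle\ge\eps_0|g_j|/2$ for each $j\ne y$. Summing over $j$,
\[
|P_x^\perp g_y|\ge\frac{\langle g_y,x\rangle}{\rho}\ge\frac{\eps_0}{2\rho}\sum_{j\ne y}|g_j|\ge\frac{\eps_0}{2\rho}|g_y| .
\]

(b) Let $g_j\ne0$, and suppose that $(x',r)$ attains $\delta_j$. Then $|x'-x|\ge r(1-\delta_j)$, so $|x'-x|^2\ge r^2(1-2\delta_j)$. Since $\eps_0\le r\le\rho$,
\[
-\frac{\langle\hat g_j,x\rangle}{\rho}\ge\frac{|x'-x|^2}{2r\rho}-\delta_j\ge\frac{\eps_0}{2\rho}-2\delta_j .
\]
The resulting inequality is trivial when $\delta_j=2$, so it holds in all cases. Multiply by $|g_j|$ and sum as in (a):
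\[
\frac{\eps_0}{2\rho}|g_y|-|P_x^\perp g_y|\le2\sum_{j\ne y}|g_j|\delta_j .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:local}, the square of the right side is at most $4(C-1)Ks(x)$. Lemma~\ref{lem:slack} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(a) Lemma~\ref{lem:chord} and (\ref{eq:federer}) give $|P_x^\perp\hat g_j|\le r/(2\tau)\le\eps/(2\tau)$. For $C=2$, the two gradients differ only in sign.

(b) If $(x',r)$ attains $\delta_j$, then (\ref{eq:federer}) gives $|P_x^\perp\hat g_j|\le\eps/(2\tau)+\delta_j$. This is trivial when $\delta_j=2$. Apply Lemmas~\ref{lem:local} and~\ref{lem:slack}.

(c) Write $z=(z_1,z',z'')\in\R\times\R^k\times\R^{d-k-1}$, and let $\M=\{|z|=\tau,\ z''=0\}$. Let $\theta=2\arcsin(\eps/2\tau)\in(0,\pi)$, and define
\[
t(z)=\arctan\frac{z_1}{|z'|}+\frac\theta2,\qquad\psi(z)=\arccos\frac{|z|^2+\tau^2-\eps^2}{2\tau\,|(z_1,z')|}.
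\]
Up to a shift, $t$ is the latitude. Both functions are smooth near $\M$ away from the poles, and $\psi=\theta$ on $\M$. If $x'\in\M$ and $|z-x'|\le\eps$, then the angle between $(z_1,z',0)$ and $x'$ is at most $\psi(z)$. A difference of latitudes is at most this angle, so
\begin{equation}\label{eq:lat}
|t(z)-t(x')|\le\psi(z).
\end{equation}
The function
\[
A(t)=\frac{(1-\lambda)(\frac12+t)}{(1-\lambda)(\frac12+t)+\lambda(\frac12-t)}
\]
has a positive derivative near $0$, and $A(0)=1-\lambda<\frac12$. Choose $0<b<\min\{\frac14,\frac\theta2,\frac{\pi-\theta}2\}$ with $0<A<\frac12$ on $[-2b,2b]$. Let $Q=\{u\in\M:|t(u)|\le b\}$, and let $T$ increase the latitude by $\theta$ along meridians. Then $|Tu-u|=\eps$, and the bands $Q$ and $TQ$ are disjoint and avoid the poles.

Draw $u$ from a smooth density that is positive exactly on the interior of $Q$. Return $(Tu,1)$ with probability $w=\frac12+t(u)$, and $(u,2)$ otherwise. The adversary can move $u$ to $Tu$ and $Tu$ to $u$. Hence every classifier $q$ satisfies
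\[
\Loss(q)\ge-\E\Big[(1-\lambda)w\log q_1(u)+\lambda(1-w)\log q_2(u)+\lambda w\log q_1(Tu)+(1-\lambda)(1-w)\log q_2(Tu)\Big].
\]
By Gibbs' inequality and continuity, the right side is minimized exactly when
\begin{equation}\label{eq:binary}
q_1(u)=A(t(u)),\qquad q_2(Tu)=A(-t(u))\qquad\text{for all }u\in Q .
\end{equation}
A classifier that satisfies (\ref{eq:binary}) attains the bound if, in addition, $q_1\ge A(t(u))$ on $B(Tu,\eps)$ and $q_2\ge A(-t(u))$ on $B(u,\eps)$ for all $u\in Q$.

Use $p_1=A(t+\psi-\theta)$ near $Q$, use $p_2=A(\psi-t)$ near $TQ$, and use $(\frac12,\frac12)$ off the two bands. By (\ref{eq:lat}) and $A<\frac12$, each piece satisfies both inequalities on its domain. A smooth partition of unity therefore yields a smooth minimizer.

Consequently, every minimizer satisfies (\ref{eq:binary}). It has zero test error, and its derivative along the meridians is nonzero in the interior of both bands. Part (a) and Theorem~\ref{thm:ceiling}(a), with $\rho=\tau$ and $\eps_0=\eps$, now give matching bounds on the fraction.
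\end{proof}

\section{Proof of Theorem \ref{thm:pure}}\label{app:pure}

\begin{proof}
Let $F_j$ be the floors of $p$. We first show that $\sum_jF_j(x)<1$ for each $x\in Z$. Otherwise $F_j(x)=p_j(x)$ for all $j$. As in the proof of Lemma~\ref{lem:chord}, each nonzero gradient $g_j$ then satisfies $x+r\hat g_j\in\M$ for some $r>0$. Both points have norm $\rho$, so $\langle g_j,x\rangle<0$. At least one gradient is nonzero, which contradicts $\sum_jg_j=0$.

Thus there is a probability vector $b$, within $\gamma/2$ of $p(x)$ in each coordinate, with $b_j>F_j(x)$ for all $j$. To obtain it, move $p(x)$ slightly toward the vector with entries $F_j(x)+(1-\sum_iF_i(x))/C$. Fix $\xi\in\R^C$ with nonzero entries that sum to zero, and a unit tangent vector $e$ at $x$. With $\Pi$ the nearest-point projection onto $\M$, define the local classifiers
\[
z\mapsto b+\big(|z|^2-\rho^2\big)\,\xi\qquad\text{and}\qquad z\mapsto b+\langle e,\Pi z-x\rangle\,\xi .
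\]
Both equal $b$ at $x$. By upper semicontinuity of $F$, there is an open ball $U_x$ around $x$ on which both lie above $F$, and hence in the simplex, and within $\gamma$ of $p$. At $u\in\M\cap U_x$, their gradients are $2\xi_ju$ and $\xi_jP_ue$. The first is normal and nonzero. The second is tangent, and nonzero if $U_x$ is small enough.

We use the Vitali covering theorem for Radon measures \cite[Theorem 2.8]{mattila}: if each point of a set is the center of arbitrarily small closed balls from a family, then countably many disjoint balls of the family cover almost all of the set. Apply it to $Z$, the law of $x$, and the closed balls centered at $x\in Z$ and contained in $U_x$. We obtain finitely many disjoint closed balls that cover $Z$ up to probability $\gamma$.

Choose smooth cutoff functions with disjoint supports in the corresponding sets $U_x$, each equal to one near its ball. Use them to interpolate between $p$ and the first local classifiers to obtain $q^\perp$, and between $p$ and the second to obtain $q^\parallel$. Both classifiers are $C^1$, lie within $\gamma$ of $p$, and satisfy (b). Both lie above $F$, which gives (a).
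\end{proof}

\end{document}
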